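\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LIRR}{\mathbf{LIRR}}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Mold Holds: Existence of Polynomial Ranking Functions Is Undecidable for Linear-Constraint Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Polynomial Ranking Is Undecidable for Linear-Constraint Loops}
\institute{}
\maketitle

\begin{abstract}
We ask whether polynomial ranking functions can be synthesized without a degree bound in the standard model of arithmetic, as they can modulo the weak theory LIRR. They cannot, even for nondeterministic loops given by one conjunction of linear inequalities in ten variables. No algorithm distinguishes such loops that have a polynomial ranking function from terminating ones for which every nonnegative, non-increasing polynomial is constant. Hence the existence of polynomial and of weak lexicographic polynomial ranking functions is undecidable over the reals, the rationals and the integers. We also show that, modulo LIRR, it is undecidable whether a polynomial assignment decreases some polynomial by at least one. The latter construction also shows that conjugacy of polynomial automorphisms of affine space is undecidable in sufficiently high dimension.
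\end{abstract}

\section{Introduction}

A ranking function certifies termination: it is nonnegative whenever the loop can take a step, and each step lowers it by at least one. The basic model for studying such certificates is the \emph{linear-constraint loop}, whose guard and body form one conjunction of linear inequalities. For these loops, linear and lexicographic linear ranking functions can be found whenever they exist \cite{PR,BG}, and termination over the reals has recently been shown to be decidable \cite{SLC}. Polynomial ranking functions are more expressive than linear ones, already on this class. Over the reals, those of a given degree can be found by quantifier elimination, but this leaves open when to stop raising the degree.

Zhu and Kincaid \cite{ZK} removed the degree bound by changing the logic. Their procedure succeeds on every nonlinear loop that has a (lexicographic) polynomial ranking function, of any degree, whose defining inequalities are provable in the theory $\LIRR$ \cite{KKZ}. This theory has no axiom connecting multiplication with order, so it misses valid ranking functions. The procedure also depends on the nonnegativity requirement, which supplies a finite list of candidate terms. One would like to dispense with both restrictions: to work with true arithmetic, at least on simple loops, and to find decreasing polynomials directly. We prove that neither is possible.

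Our main result (Theorem~\ref{thm:main}) is that \emph{it is undecidable whether a linear-constraint loop in ten variables has a polynomial ranking function}. This holds over the reals, the rationals and the integers, and also for the weak lexicographic ranking functions of \cite{ZK}. Over the reals, no computable choice of degree makes the template method complete. The result concerns certificates and does not come from any difficulty in proving termination. All loops in the reduction terminate, and a linear function ranks every iteration but the last. The loops are nondeterministic, and we leave open the case of deterministic affine updates.

The obstacle to such a theorem is convexity. An average of two transitions of a linear-constraint loop is again a transition, so the loop has no means of enforcing a choice between branches. We get around this by using the parity of polynomials. A polynomial that is nonnegative on a line grows equally fast in its two directions. At leading order, it therefore treats a step from $z$ to $-z'$ like a step from $z$ to $z'$. Averaging steps of opposite signs causes cancellation, which makes the averaged steps easy to rank. The sign thus carries one bit of choice that the ranking function must respect, and this suffices to simulate Turing machines.

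Our second result (Theorem~\ref{thm:decr}) is that the weak theory does not suffice once nonnegativity is dropped. Modulo $\LIRR$, it is undecidable whether a single polynomial assignment has a decreasing polynomial. The proof is algebraic and independent of the first. It also shows that no algorithm decides whether two invertible polynomial assignments agree up to a polynomial change of variables (Theorem~\ref{thm:conj}).

\section{Background}

\subsection*{Polynomials and Norms}

We write $|x|$ for the maximum norm of a vector and $|x|_2$ for its Euclidean norm. The \textbf{norm} of a polynomial is the sum of the absolute values of its coefficients. If $W$ is the pointwise maximum of finitely many quadratic forms of norm at most $N$, then $W(-x)=W(x)$ and
\begin{equation}\label{eq:lip}
|W(x)-W(\tilde x)|\le N\,(|x|+|\tilde x|)\,|x-\tilde x| .
\end{equation}
It suffices to check this inequality for a monomial.

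\subsection*{Loops and Ranking Functions}

A \textbf{linear-constraint loop} is a conjunction $F(z,z')$ of non-strict linear inequalities with rational coefficients. Fix a domain $\R$, $\Q$ or $\Z$. A \textbf{transition} is a solution of $F$ in that domain, and $F$ \textbf{terminates} if there is no infinite chain of transitions.

We use the ranking notions of \cite{ZK}, read in the chosen domain. A real polynomial $r$ is a \textbf{quasi-ranking function} if $r(z)\ge0$ and $r(z')\le r(z)$ on all transitions. It is a \textbf{polynomial ranking function} (PRF) if moreover $r(z')\le r(z)-1$. A tuple $r_1,\dots,r_n$ is a \textbf{weak lexicographic polynomial ranking function} (WLPRF) if each $r_i$ is a quasi-ranking function for the transitions that preserve $r_1,\dots,r_{i-1}$, and no transition preserves all the $r_i$. Every PRF is a WLPRF. A loop that has a transition and only constant quasi-ranking functions has no WLPRF.

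\subsection*{Undecidable Problems}

Fix disjoint recursively enumerable sets $S_+,S_-\subseteq\mathbb N$ that are \textbf{recursively inseparable}: no decidable set contains $S_+$ and avoids $S_-$ \cite{Rogers}.

A Turing machine is \textbf{mortal} if it halts from every configuration, including those with infinitely many non-blank cells. Hooper \cite{Hooper} reduced halting to mortality. Thus, for any recursively enumerable set $S$, one can compute from $e$ a machine that is mortal iff $e\in S$.

We also use that it is undecidable whether an integer polynomial has a root in $\mathbb N^k$, even for a suitable fixed $k$ and a fixed bound on the degree \cite{Mat}.

\subsection*{Planar Machines}

A \textbf{planar machine} consists of finitely many pairwise disjoint closed rational rectangles in $(0,1]^2$, each with a rational affine map into $[0,1]^2$. An orbit continues as long as it lies in one of the rectangles. The following encoding is standard \cite{Moore,BBKT}.

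\begin{lemma}\label{lem:planar}
From $e$ one can compute:
\begin{enumerate}
\item a planar machine $\mathcal M_e$, a rational point $p_0$, and a closed rational rectangle $H\subseteq(0,1]^2$ disjoint from those of $\mathcal M_e$, such that the orbit of $p_0$ reaches $H$ if $e\in S_-$ and is infinite otherwise;
\item a planar machine $\mathcal Z_e$ that has an infinite orbit iff $e\notin S_+$.
\end{enumerate}
\end{lemma}
\begin{proof}
Number the symbols and states of a Turing machine $0,\dots,n-1$, and let $\pi_i(x)=(2i+1+x)/(2n+1)$. The intervals $\pi_i[0,1]$ are disjoint. Code a sequence $i_1i_2\cdots$ by $\lim_m\pi_{i_1}\cdots\pi_{i_m}(0)$. Code a configuration in state $s$ by $(x,\pi_s(\tilde x))$, where $x$ and $\tilde x$ code the left and right halves of the tape, the latter including the scanned cell. On each rectangle $\pi_i[0,1]\times\pi_s\pi_j[0,1]$ for which there is an instruction, a step of the machine is an affine map.

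For 1, run a machine recognizing $S_-$ on input $e$. The initial code is rational. Take $H=[\frac1{2n+1},1]\times\pi_{\mathrm{halt}}[0,1]$.

For 2, use Hooper's machine for $S_+$. An infinite computation gives an infinite orbit. Conversely, decode a real number by undoing the maps $\pi_i$ of tape symbols for as long as possible, and then padding with blanks. Decoding commutes with steps, so an infinite orbit gives an infinite computation. \qed
\end{proof}

\section{Polynomial Ranking for Linear-Constraint Loops}

The effect of parity is visible with two variables.

\begin{example}
For rational $\lambda>0$, consider
\[
a=0\ \land\ y'=-\lambda y\ \land\ a'\ge0\ \land\ a'\ge1-y .
\]
This loop stops after at most two iterations. For $\lambda=\frac12$ it has the PRF $2y^2-2a$. For $\lambda=2$ it has none. Indeed, the restriction $p(y)$ of a PRF to $a=0$ is nonnegative on $\R$, so it is constant or has even degree and a positive leading coefficient. Either case contradicts $p(y)\ge p(-2y)+1$ for large $y$.
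\end{example}

We replace the expansion $y\mapsto-2y$ by a long computation that ends with a very small expansion. Section~\ref{sec:switch} builds a system with several branches that does this, and Section~\ref{sec:fold} turns it into one conjunction. Sections~\ref{sec:no} and~\ref{sec:yes} analyze the ranking functions of the resulting loop.

\subsection{Switching Systems with Rewards}\label{sec:switch}

A \textbf{switching system} is a list of nonempty rational polytopes
\[
R_1,\dots,R_k\subseteq[0,1]^5\times[0,1]^5\times[0,1],
\]
called branches. A point $(y,y',g)$ of a branch is a step from $y$ to $y'$ with \textbf{reward} $g$. A \textbf{profitable cycle} is a sequence of rational steps from $0$ to $0$ in which the last reward is positive and all others are zero. A \textbf{potential} is the maximum $\psi$ of finitely many rational polynomials of degree at most $2$ and norm at most $1$, such that
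\begin{equation}\label{eq:pot}
\psi(y)>\psi(y')+g\qquad\text{for every step }(y,y',g).
\end{equation}
The bound on the norm is essential. It will let us choose the coefficients of the loop without knowing the potential.

\begin{lemma}\label{lem:switch}
From $e$ one can compute a switching system that has a profitable cycle if $e\in S_-$, and a potential if $e\in S_+$.
\end{lemma}
\begin{proof}
Take the machines of Lemma~\ref{lem:planar}. Let $\zeta\in(0,1]$ be a rational lower bound on the Euclidean distance between any two of the rectangles of $\mathcal M_e$, including $H$. Let $L\ge2/\zeta$ be a rational Lipschitz constant for the maps of $\mathcal M_e$. Write $y=(c,p,w)\in[0,1]\times[0,1]^2\times[0,1]^2$. The branches are:
\begin{itemize}
\item \emph{Start.} From $y=0$ go to $(1,p_0,w')$ for any $w'$, with reward $0$.
\item \emph{Simulate} (one branch for each pair of rectangles). Apply $\mathcal M_e$ to $p$ and $\mathcal Z_e$ to $w$, and set $c'=c/(2L^2)$, with reward $0$.
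\item \emph{Collect.} If $p\in H$, go to $y'=0$ with reward $\zeta^2c/60$.
\end{itemize}

Let $e\in S_-$. Then $p_0$ reaches $H$, say in $n$ steps, and $\mathcal Z_e$ has an infinite orbit. The points that follow the same first $n$ rectangles as this orbit form a nonempty rational polytope. Starting with a rational $w'$ in it, simulating $n$ steps and collecting gives a profitable cycle.

Let $e\in S_+$. Then the orbit $G$ of $p_0$ stays in the rectangles of $\mathcal M_e$, and $\mathcal Z_e$ has no infinite orbit. We first obtain a weak form of \eqref{eq:pot}, and then make it strict.

Let $d(p)$ be the Euclidean distance from $p$ to $G$. A step $p\mapsto p'$ of $\mathcal M_e$ satisfies $d(p')\le Ld(p)$. This is clear if $d(p)\ge\zeta$. Otherwise, the points of $G$ at distance less than $\zeta$ from $p$ lie in the same rectangle as $p$, and their images lie in $G$. Define
\[
\psi_0(y)=\max_{\bar p\in[0,1]^2}\Bigl(\tfrac12\,c\,d(\bar p)^2-|p-\bar p|_2^2\Bigr).
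\]
Each polynomial in this maximum has norm at most $9$. Taking $\bar p=p$, and using $d(\bar p)^2\le2d(p)^2+2|p-\bar p|_2^2$, gives
\[
\tfrac12\,c\,d(p)^2\le\psi_0(y)\le c\,d(p)^2 .
\]
So $\psi_0$ vanishes at both ends of a start step, does not increase in a simulate step, and drops by at least $\zeta^2c/2$ in a collect step. In all cases $\psi_0(y)\ge\psi_0(y')+30g$.

The system has no infinite run. A collect step can only be followed by a start step, and after a start step only simulate steps are possible. An infinite run would therefore yield an infinite orbit of $\mathcal Z_e$.

Let $R$ be the compact set of pairs $(y,y')$ that occur in steps. By compactness there is an $n$ such that no run has $n$ steps. Hence there is a $K>0$ such that $K\sum_{i<n}\dist((y_i,y_{i+1}),R)\ge n$ for all $y_0,\dots,y_n$ in the cube. Put
\[
\rho_0(y)=\sup\sum_{i<m}\bigl(1-K\dist((y_i,y_{i+1}),R)\bigr),
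\]
where the supremum is over all $m\ge0$ and all sequences $y=y_0,\dots,y_m$ in the cube. Then $0\le\rho_0\le n$, the function $\rho_0$ is Lipschitz, and $\rho_0(y)\ge\rho_0(y')+1$ on $R$. By the Weierstrass approximation theorem, some polynomial $\rho$ decreases strictly in every step. For small $\delta>0$, Taylor's theorem gives, on the cube,
\[
\delta\rho(y)=\max_{\bar y\in[0,1]^5}\Bigl(\delta\rho(\bar y)+\delta\nabla\rho(\bar y)\cdot(y-\bar y)-|y-\bar y|_2^2\Bigr),
\]
and each polynomial in this maximum has norm at most $21$.

Thus $(\psi_0+\delta\rho)/30$ satisfies \eqref{eq:pot}, and it is a maximum of polynomials of degree at most $2$ and norm at most $1$. By compactness, \eqref{eq:pot} holds with a positive margin. We may therefore replace these polynomials by a sufficiently fine finite net of rational ones of norm at most $1$. \qed
\end{proof}

\subsection{Folding the Branches into One Polyhedron}\label{sec:fold}

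Fix a switching system with $k$ branches, and put
\[
N=22k^2,\qquad\kappa=\frac1{300N},\qquad\varepsilon=\frac\kappa4,\qquad M=\frac{16}\kappa .
\]
A state of the loop is a vector $z=(t,m_1,m_2,y,a,b)\in\R^{10}$, with $y\in\R^5$. Let $e_t$ and $e_b$ be the unit vectors of the coordinates $t$ and $b$. For an integer $0\le q\le k$ and $y\in[0,1]^5$, write
\[
\st{q,y}=(1,\ q/k,\ q^2/k^2,\ y,\ 0,\ 0).
\]
In particular $\st{0,0}=e_t$. Let $\ell(z)=t-2km_1$, and define
\[
\Delta=\{z:|b|\le a\},\qquad
\Lambda=\{z\in\Delta\cap[0,\tfrac12]^{10}:\ell(z)\ge\tfrac14\}.
\]
The polytope $\Lambda$ has nonempty interior. Let $P\subseteq\R^{10}\times\R^{10}$ be the convex hull of the following \textbf{moves}:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{skip}&(\st{q,y},\ -\st{q+1,y})&0\le q<k,\ \ y\in[0,1]^5,\\[3pt]
\text{fire}&(\st{q,y},\ \st{0,y'}+\varepsilon g\,e_t)&1\le q\le k,\ \ (y,y',g)\in R_q,\\[3pt]
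\text{leak}&(e_t,\ w')&w'\in\Lambda,\\[3pt]
\text{exit}&(w,\ Me_b)&w\in\Delta,\ \ |w|\le1.
\end{array}
\]
The \textbf{folded loop} has the set of real transitions
\[
\{(sz,sz'):s\ge1,\ (z,z')\in P\}.
\]
This is the Minkowski sum of the rational polytope $P$ and the cone that it generates. It is therefore defined by a computable conjunction of linear inequalities.

Up to sign, $q$ skips followed by a fire move perform a step of branch $q$, and a reward increases the scale $t$. Exit moves make $\Delta$ the set of states that have a successor, so a ranking function must be nonnegative at both $\st{q,y}$ and $-\st{q,y}$. Leak moves carry a bound along the ray through $e_t$ to a set of full dimension.

\begin{lemma}\label{lem:term}
The folded loop terminates over $\R$.
\end{lemma}
\begin{proof}
Let $\varphi=t+m_1-b$. The four kinds of move lower $\varphi$ by at least $2$, $\frac1k-\varepsilon$, $\frac38$ and $M-3$, respectively. So every transition lowers it by at least $\frac1{4k}$.

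Let $(z,z')\in P$ be a convex combination in which exit moves have total weight $\eta$. If $z'\in\Delta$, then $M\eta\le b'\le a'\le\frac12$, and so $\varphi(z)\ge(1-\eta)-3\eta\ge0$. Hence $\varphi\ge0$ at the source of every transition that can be followed by another. \qed
\end{proof}

\subsection{Profitable Cycles Rule Out Ranking Functions}\label{sec:no}

\begin{lemma}\label{lem:no}
If the switching system has a profitable cycle, then every quasi-ranking function of the folded loop over $\Z$ is constant.
\end{lemma}
\begin{proof}
Replace each step of the cycle that uses branch $q$ by $q$ skips and a fire move. This gives rational points $z_0,\dots,z_n$ of the form $\st{q,y}$, with $z_0=z_n=e_t$ and $(z_i,\lambda_iz_{i+1})\in P$. Here $\lambda_i=\pm1$, except that $\lambda_{n-1}=1+\varepsilon g>1$.

Let $r$ be a quasi-ranking function over $\Z$, and put $p_i(s)=r(sz_i)$. Let $s$ range over the positive multiples of a common denominator of the data. Exit moves give $p_i(s)\ge0$ and $p_i(-s)\ge0$. Thus each $p_i$ is constant or has even degree and a positive leading coefficient. Moreover,
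\[
p_i(s)\ge p_{i+1}(\lambda_is).
\]
So the degrees do not increase along the cycle, where constants have degree $0$, and they all equal some even $m$. If $m>0$, the leading coefficients satisfy $c_i\ge|\lambda_i|^mc_{i+1}$. This gives $c_0>c_n=c_0$, which is impossible. Hence $r(se_t)=r(0)$ for all $s$.

Let $w\in\Lambda$ be rational. Leak and exit moves give $0\le r(sw)\le r(0)$ for infinitely many integers $s$. So $r(sw)$ does not depend on $s$, and $r(w)=r(0)$. Since $\Lambda$ has nonempty interior, $r$ is constant. \qed
\end{proof}

\subsection{Potentials Yield Ranking Functions}\label{sec:yes}

We must now rank every convex combination of moves. We begin with combinations of moves of one kind, where the variance of the counter $q$ pays for mixing different branches.

\begin{lemma}\label{lem:pure}
Suppose the switching system has a potential. Then there is a finite set $\mathcal W$ of rational quadratic forms in $(t,m_1,m_2,y)$, of norm at most $N$, whose maximum $W$ has the following property. Every convex combination of skip moves (with $\sigma=-1$), and every convex combination of fire moves (with $\sigma=1$), can be written as $(u,\ \sigma u'+\varepsilon g\,e_t)$, where
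\begin{gather*}
u,u'\in\{1\}\times[0,1]^7\times\{0\}^2,\qquad g\in[0,1],\\
\sigma\ell(u')\ge1,\qquad W(u)>W(u')+g .
\end{gather*}
\end{lemma}
\begin{proof}
Let $\psi=\max_iE_i$ be the potential. Choose a rational $\delta\in(0,1]$ such that \eqref{eq:pot} holds with margin at least $2\delta$. Put $V=tm_2-m_1^2$, and let $\mathcal W$ consist of the forms
\[
t^2E_i(y/t)+10k^2\,V-\delta\,tm_1 .
\]
Their norms are at most $2+20k^2\le N$. Grouping moves by the value of $q$, write $u=\sum_q\theta_q\st{q,y_q}$. Then $V(u)$ is the variance of $q/k$ under the weights $\theta_q$.

For skips, take $u'=\sum_q\theta_q\st{q+1,y_q}$ and $g=0$. Then $\ell(u')\le-1$. The values of $y$ and $V$ are unchanged and $m_1$ grows by $1/k$, so $W(u)-W(u')=\delta/k$.

For fire moves, take $u'=\st{0,\sum_q\theta_qy_q'}$ and $g=\sum_q\theta_qg_q$, where $(y_q,y'_q,g_q)\in R_q$. Then $\ell(u')=1$ and $V(u')=0$. Let $\nu=1-\max_q\theta_q$. We have
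\[
V(u)=\frac1{2k^2}\sum_{q,\tilde q}\theta_q\theta_{\tilde q}(q-\tilde q)^2
\ge\frac{1-\sum_q\theta_q^2}{2k^2}\ge\frac\nu{2k^2}.
\]
The averages of $y_q$, $y'_q$ and $g_q$ are each within $\nu$ of their values at an index of largest weight. By \eqref{eq:lip}, $\psi$ is $2$-Lipschitz on the cube. Therefore
\[
W(u)-W(u')-g\ \ge\ (2\delta-5\nu)+5\nu-\delta\ >\ 0 ,
\]
as required. \qed
\end{proof}

Mixing moves of different kinds lowers $t^2$, or else produces a large $b'$. A small multiple of $W$ does not disturb this effect.

\begin{lemma}\label{lem:mixed}
With $W$ as in Lemma~\ref{lem:pure}, the function
\[
\Phi_1(z)=t^2+\kappa W(z)-\kappa\,b\,(\ell(z)+b)
\]
satisfies $\Phi_1(z')<\Phi_1(z)$ for all $(z,z')\in P$.
\end{lemma}
\begin{proof}
Write $(z,z')$ as a convex combination of moves. Of the total weights of skip and of fire moves, let $\alpha$ be the larger and $\beta$ the smaller. Let $\gamma$ and $\eta$ be the weights of leak and exit moves, and put $\nu=1-\alpha=\beta+\gamma+\eta$. Then
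\begin{align*}
z&=\alpha u+\beta v+\gamma e_t+\eta w,\\
z'&=\alpha(\sigma u'+\varepsilon g\,e_t)+\beta(-\sigma v'+\varepsilon\tilde g\,e_t)+\gamma w'+\eta Me_b ,
\end{align*}
where $|w|\le1$ and $w'\in\Lambda$. The triples $(u,u',g)$ and $(v,v',\tilde g)$ come from Lemma~\ref{lem:pure}, with signs $\sigma$ and $-\sigma$. We estimate the three terms of $\Phi_1$ in turn.

First, $t\ge1-2\eta$, so
\begin{equation}\label{eq:t}
t^2\ge2t-1\ge1-4\eta .
\end{equation}
Also $|t'|\le\alpha-\beta+\varepsilon g+\varepsilon\beta+\gamma/2\le1-\nu/2+\varepsilon g$, so $t'^2\le1-\nu/2+3\varepsilon g$. Hence
\begin{equation}\label{eq:one}
t^2-t'^2\ge\nu/2-4\eta-3\varepsilon g .
\end{equation}

Second, restrict all vectors to their first eight coordinates. There we have $|z|\le1$, $|z'|\le2$, $|z-u|\le2\nu$ and $|z'-\sigma u'|\le3\nu+\varepsilon g$. Since $W$ is even, \eqref{eq:lip} and Lemma~\ref{lem:pure} give
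\begin{equation}\label{eq:two}
W(z)-W(z')>g-13N\nu-3N\varepsilon g .
\end{equation}

Third, $|b|\le\nu$ and $|\ell(z)+b|\le2k+2\le N$. On the other hand, $b'\ge M\eta$ and $\ell(z')+b'\ge\alpha+\beta+\gamma/4+M\eta\ge\frac14$. Since $\kappa M=16$,
\begin{equation}\label{eq:three}
\kappa\,b'(\ell(z')+b')-\kappa\,b\,(\ell(z)+b)\ge4\eta-N\kappa\nu .
\end{equation}

Adding \eqref{eq:one}, $\kappa$ times \eqref{eq:two}, and \eqref{eq:three} yields
\[
\Phi_1(z)-\Phi_1(z')>\nu\,(\tfrac12-14N\kappa)+g\,(\kappa-3\varepsilon-3N\kappa\varepsilon).
\]
The right side is nonnegative because $N\kappa=1/300$ and $\varepsilon=\kappa/4$. \qed
\end{proof}

\begin{lemma}\label{lem:yes}
If the switching system has a potential, then the folded loop has a homogeneous PRF over $\R$ with rational coefficients.
\end{lemma}
\begin{proof}
The function $\Phi_1$ is the maximum of rational quadratic forms $B_1,\dots,B_{n-1}$, one for each member of $\mathcal W$. Each differs from $t^2$ by a form of norm at most $2N\kappa$. Add the form
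\[
B_n=4N\kappa\,\bigl(t^2+m_1^2+m_2^2+|y|_2^2+2a^2-b^2\bigr),
\]
and let $\Phi=\max(\Phi_1,B_n)$. On $\Delta$ we have $B_n(z)\ge4N\kappa|z|^2$, and therefore
\begin{equation}\label{eq:dom}
\Phi\ge0\quad\text{and}\quad B_i\ge-\Phi/2\quad\text{on $\Delta$, for all $i$.}
\end{equation}

We claim that $\Phi(z')<\Phi(z)$ on $P$. By Lemma~\ref{lem:mixed}, it suffices to show $B_n(z')<\Phi(z)$. In the notation of that proof, the first eight coordinates of $z'$ have absolute value at most $2$, and $0\le a'\le\frac12$. So $B_n(z')\le4N\kappa(33-b'^2)$. If $\eta\ge\frac18$, then $b'\ge M/8>6$ and $B_n(z')<0\le\Phi(z)$. If $\eta<\frac18$, then \eqref{eq:t} gives
\[
\Phi(z)\ge\tfrac12-\tfrac2{300}>\tfrac{132}{300}\ge B_n(z').
\]
This proves the claim. Since $P$ is compact, there is a $\theta<1$ such that $\Phi(z')\le\theta\Phi(z)$ whenever $(z,z')\in P$ and $\Phi(z')\ge0$; we take $\theta>0$.

Choose an odd $m$ with $n2^{-m}\le\frac12$ and $n\theta^m<\frac12$, and put
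\[
h=B_1^m+\dots+B_n^m .
\]
By \eqref{eq:dom}, $h\ge\Phi^m/2\ge0$ on $\Delta$. Let $(z,z')\in P$. If $\Phi(z')<0$, then $h(z')<0\le h(z)$. Otherwise $\Phi(z)>0$ and $h(z')\le n\theta^m\Phi(z)^m<h(z)$. So $h(z)-h(z')$ has a positive rational lower bound $c$ on $P$. For $s\ge1$, we get $h(sz)-h(sz')\ge s^{2m}c\ge c$. Thus $h/c$ is a PRF. \qed
\end{proof}

\subsection{Undecidability of Polynomial Ranking}

\begin{theorem}\label{thm:main}
From $e$ one can compute a linear-constraint loop $F_e$ in ten variables that terminates over $\R$ and has the following properties.
\begin{enumerate}
\item If $e\in S_+$, then $F_e$ has a PRF over $\R$ with rational coefficients.
\item If $e\in S_-$, then every quasi-ranking function of $F_e$ over $\Z$ is constant.
\end{enumerate}
Consequently, over each of $\R$, $\Q$ and $\Z$, it is undecidable whether a terminating linear-constraint loop in ten variables has a PRF, whether it has a WLPRF, and whether it has a nonconstant quasi-ranking function. This holds for real and for rational coefficients.
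\end{theorem}
\begin{proof}
Fold the system of Lemma~\ref{lem:switch}, and apply Lemmas~\ref{lem:term}, \ref{lem:no} and~\ref{lem:yes}. Ranking conditions over a domain imply the same conditions over any smaller domain, and $F_e$ has integer transitions. So each of the listed properties holds for all $e\in S_+$ and fails for all $e\in S_-$. A decision procedure would separate these two sets. \qed
\end{proof}

\begin{corollary}[No complete template]
There is no computable function $d$ such that every linear-constraint loop $F$ in ten variables that has a PRF over $\R$ has one of degree at most $d(F)$.
\end{corollary}
\begin{proof}
The existence of a PRF of degree at most $d(F)$ is a sentence of real arithmetic, and so is decidable. \qed
\end{proof}

\section{Decreasing Polynomials for Polynomial Assignments}

We now turn to the weak theory; the notation of this section is independent of the previous one. For a rational polynomial map $f$, let $F$ be the formula $X'=f(X)$. As in \cite{ZK}, $\mathit{Decreasing}(F)$ is the set of $p\in\Q[X]$ such that $F$ entails $p(X')\le p(X)-1$ modulo $\LIRR$. We need only the following fact about this theory:
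\begin{equation}\label{eq:lirr}
p\in\mathit{Decreasing}(F)\iff p-p\circ f\text{ is a constant}\ge1 .
\end{equation}
The implication from right to left uses only ring identities and linear arithmetic. For the converse, order the ring $\Q[X]$ by declaring $p\le q$ iff $q-p$ is a nonnegative constant, and let the integer predicate denote $\Z$. This structure satisfies the axioms of $\LIRR$ \cite{KKZ}, and it satisfies $F$ when $X'$ denotes $f(X)$.

A derivation of a polynomial ring is \textbf{triangular} if, in some order of the variables, it maps each variable to a polynomial in the earlier ones. We use the following standard facts \cite{Fre}. A triangular derivation $D$ is locally nilpotent: each polynomial is killed by a power of $D$. Its flow $\phi_\tau$ is polynomial in the time $\tau$ and the state. The polynomials invariant under $\phi_1$ are those in $\ker D$. Finally, if a locally nilpotent derivation of a $\Q$-algebra maps some element to $1$, then the algebra is a polynomial ring in that element over the kernel.

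\subsection{Encoding a Diophantine Equation}

Let $\Theta$ be an integer polynomial in $k$ variables, of degree at most $d$, where $d\ge1$. On $\Q[x_1,\dots,x_k]$ consider the operator
\[
L=\Theta\bigl((1+x_1)\partial_1,\dots,(1+x_k)\partial_k\bigr)=\sum_{|\mu|\le d}L_\mu(x)\,\partial^\mu ,
\]
where $|\mu|$ is the order of the multi-index $\mu$. It multiplies the basis element $\prod_j(1+x_j)^{n_j}$ by $\Theta(n)$. So $L$ is injective if $\Theta$ has no root in $\mathbb N^k$. Otherwise $Lu=0$ for some $u$ with $u(0)=1$.

Let $A$ be the polynomial ring over $\Q$ in the variables $w_0,\dots,w_{k+1}$, the $x_j$, the $y_\mu$ for $|\mu|\le d$, and $v$. Define
\begin{gather*}
T_0=\sum_{|\mu|\le d}L_\mu(x)\,\partial_{y_\mu},\qquad
T_{k+1}=\partial_v-\partial_{y_0},\\
T_j=\partial_{x_j}-\sum_{|\mu|<d}y_\mu\,\partial_{y_{\mu+e_j}}\qquad(1\le j\le k),
\end{gather*}
and let $T=\sum_{j=0}^{k+1}w_jT_j$. This derivation is triangular. Let $g_1,\dots,g_m$ be the monomials $y_\mu$ with $|\mu|=d$ together with the monomials $w_{k+1}x_j$, and let $J$ be the ideal they generate.

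\begin{lemma}\label{lem:dio}
If $\Theta$ has a root in $\mathbb N^k$, then $Tp\in J$ for some $p$ such that $p-v$ does not involve $v$. Otherwise, no $p$ with $Tp\in J$ contains any of the monomials $x_j$, $y_\mu$, or $v^i$ with $i\ge1$.
\end{lemma}
\begin{proof}
Given $u$ with $Lu=0$ and $u(0)=1$, take $p=v+\sum_\mu y_\mu\partial^\mu u$. Then $T_0p=0$ and $T_{k+1}p=1-u$, while $T_jp=\sum_{|\mu|=d}y_\mu\partial^{\mu+e_j}u$ for $1\le j\le k$. So $Tp\in J$.

Suppose there is no root and $Tp\in J$. Set the $w_j$ to zero in $p$, and write the result as
\[
\bar p=e(x)+c(x)\,v+\sum_\mu u_\mu(x)\,y_\mu+(\text{terms of degree at least $2$ in }y,v).
\]
Since $J$ is a monomial ideal, each $w_jT_j\bar p$ lies in $J$. For $1\le j\le k$, this shows that $e$ and $c$ are constant and that $u_\mu=\partial^\mu u_0$. For $j=0$ it gives $Lu_0=0$, so all $u_\mu$ vanish. For $j=k+1$ it gives $c=u_0(0)=0$. This excludes $x_j$, $y_\mu$ and $v$. Since $\partial_v$ commutes with $T$ and preserves $J$, the same argument applied to $\partial_v^{i-1}p$ excludes $v^i$. \qed
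\end{proof}

\subsection{Removing the Ideal}

To replace the condition $Tp\in J$ by an equation, we adapt a derivation of Daigle and Freudenburg \cite{DF}. On $B=A[t,s,a,b,z_1,\dots,z_m]$ define the triangular derivations
\[
\partial=t^7\partial_s+2s\,\partial_a+3s^2\partial_b,\qquad
D=\partial-t^6\,T-t^5\sum_ig_i\,\partial_{z_i}.
\]

\begin{lemma}\label{lem:seq}
Let $C_0=1$ and $C_1=s/t$. There are $C_2,C_3,\ldots\in\Q[t,s,a,b]$ such that $\partial C_n=t^6C_{n-1}$ for all $n\ge1$.
\end{lemma}
\begin{proof}
Give $s,a,b$ the weights $1,2,3$, and let $\delta=\partial_s+2s\partial_a+3s^2\partial_b$. In the coordinates $s$, $I_2=s^2-a$ and $I_3=s^3-b$, the derivation $\delta$ is differentiation by $s$. Starting from $c_0=1$ and $c_1=s$, we can therefore choose $c_n$ homogeneous of weight $n$ with $\delta c_n=c_{n-1}$.

We normalize each $c_n$ before choosing the next. If $n-6l\ge2$, write $n-6l=2i+3j$ with $i,j\ge0$. The element $I_2^iI_3^j(I_2^3-I_3^2)^l$ of $\ker\delta$ has weight $n$. At $a=0$ it equals $2^ls^{n-3l}b^l$ plus multiples of $b^{l+1}$. Subtracting multiples of these elements for $l=0,1,\dots$ removes from $c_n$ all monomials $s^{n-3l}b^l$ with $n>6l+1$.

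Let $\gamma^n_{j,l}$ be the coefficient of $s^{n-2j-3l}a^jb^l$ in $c_n$, taken to be zero if the exponent of $s$ is negative. We claim that it vanishes whenever $n>6(j+l)+1$. This holds for $j=0$. The equation $\delta c_n=c_{n-1}$ reads
\[
2(j+1)\gamma^n_{j+1,l}=\gamma^{n-1}_{j,l}-(n-2j-3l)\gamma^n_{j,l}-3(l+1)\gamma^n_{j,l+1},
\]
so the claim follows by induction on $j$.

Put $C_n=c_n(s/t,\,t^5a,\,t^4b)$. The chain rule gives $\partial C_n=t^6C_{n-1}$. The monomial with indices $j,l$ acquires the factor $t^{7(j+l)-n}$. If it occurs and $n\ge2$, then $j+l\ge1$, and so $n\le6(j+l)+1\le7(j+l)$. Hence $C_n$ is a polynomial for $n\ge2$. \qed
\end{proof}

\begin{lemma}\label{lem:ker}
If $\Theta$ has a root in $\mathbb N^k$, then $DP=0$ for some $P\in B$ such that $P-v$ does not involve $v$. Otherwise, every $P\in\ker D$ is constant on the $v$-axis, and its linear part involves only $t,w_0,\dots,w_{k+1}$.
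\end{lemma}
\begin{proof}
Suppose there is a root, and take $p$ from Lemma~\ref{lem:dio}. Write $Tp=\sum_iq_ig_i$, where the $q_i$ do not involve $v$. Put
\[
U=T+t^{-1}\sum_ig_i\,\partial_{z_i},\qquad p_0=p-t\sum_iq_iz_i .
\]
Then $D=\partial-t^6U$, and $U$ is a triangular derivation of $A[tz_1,\dots,tz_m]$. So the sum $P=\sum_{n\ge0}C_n\,U^np_0$ is finite, and $DP=0$ by telescoping. The only $C_n$ with a pole is $C_1=s/t$, and it multiplies $Up_0=-t\sum_i(Tq_i)z_i$. Hence $P\in B$. No term of $P-v$ involves $v$.

Suppose there is no root and $DP=0$. Let $p\in A$ be obtained from $P$ by setting $t,s,a,b$ and the $z_i$ to zero. In the equation $DP=0$, set $s,a,b$ and the $z_i$ to zero and take the coefficient of $t^6$. This gives $Tp\in J$. By Lemma~\ref{lem:dio}, $P$ contains none of the monomials $x_j$, $y_\mu$ or $v^i$ with $i\ge1$.

It remains to exclude the monomials $z_i$, $s$, $a$ and $b$. Set $s=0$ in $DP=0$ and take the coefficient of $t^5$. This gives $\sum_ig_i\,(\partial_{z_i}P)|_{t=s=0}=0$. No $g_i$ divides another, so $P$ contains no monomial $z_i$. Finally, setting all variables except $t,s,a,b$ to zero gives a polynomial $\bar P$ with $\partial\bar P=0$. The coefficients of $t^7$, $s$, $t^7a$ and $s^2$ in this equation show in turn that $s$, $a$, $sa$ and $b$ do not occur as monomials of $\bar P$. \qed
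\end{proof}

\subsection{Undecidability of Decrease and of Conjugacy}

\begin{theorem}\label{thm:decr}
Given a rational polynomial map $f$, it is undecidable whether $\mathit{Decreasing}(X'=f(X))$ is nonempty modulo $\LIRR$. This holds for a suitable fixed number of variables.
\end{theorem}
\begin{proof}
Let $X$ be the variables of $B$, let $\phi_\tau$ be the flow of $D$, and let $e_v$ be the unit vector of $v$. The coefficients of $D$ do not involve $v$, so the flow commutes with translation by $e_v$. Define
\[
f(X)=\phi_{s^2}(X)-e_v ,
\]
where the time $s^2$ is evaluated at $X$. If $\Theta$ has a root in $\mathbb N^k$, then the polynomial $P$ of Lemma~\ref{lem:ker} satisfies $P\circ f=P-1$.

Conversely, suppose that $p-p\circ f$ is a nonzero constant. Since $D(s/t^7)=1$, we have $B[1/t]=K[s]$, where $K$ is the kernel of $D$ in $B[1/t]$. Composition with $f$ acts on $K$ as the automorphism induced by $v\mapsto v-1$, and it maps $s$ to $s+t^7s^2$. It therefore doubles degrees in $s$ over $K$. It follows that $p\in K$, that is, $Dp=0$. But $f(0)=-e_v$, so $p$ is not constant on the $v$-axis. By Lemma~\ref{lem:ker}, $\Theta$ has a root in $\mathbb N^k$.

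The theorem now follows from \eqref{eq:lirr}. The number of variables depends only on $k$ and $d$. \qed
\end{proof}

\begin{theorem}\label{thm:conj}
For every sufficiently large $n$, it is undecidable whether two given polynomial automorphisms of affine $n$-space over $\Q$ are conjugate by a polynomial automorphism. The same holds if the conjugating map may have coefficients in any fixed extension field of $\Q$.
\end{theorem}
\begin{proof}
Let $D^0$ be $D$ with its $\partial_v$ term deleted, and compare the time-one maps of $D$ and $D^0$. If $\Theta$ has a root in $\mathbb N^k$, take $P$ from Lemma~\ref{lem:ker}. The substitution $v\mapsto P$ is an automorphism $\chi$ of $B$ with $D\chi=\chi D^0$, so the two maps are conjugate.

Otherwise, Lemma~\ref{lem:ker} shows that the differentials at the origin of the invariants of $D$ span a space of dimension $k+3$. For $D^0$ the corresponding dimension is at least $k+4$ at every point, since $t$, the $w_j$ and $v$ are all invariant. The minimum of this dimension over all points is preserved by conjugation, so the maps are not conjugate. The argument persists over extension fields, because kernels commute with extension of scalars. It also persists after adding variables fixed by both maps. \qed
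\end{proof}

\section{Related Work}

\paragraph*{Ranking function synthesis.}
Complete procedures for linear and lexicographic linear ranking functions appear in \cite{PR,BG}, and \cite{Survey} surveys the area. The existence of multiphase-linear ranking functions for affine loops is treated in \cite{MPRF}. Polynomial ranking functions of bounded degree have been sought by semidefinite programming \cite{Cousot} and by semialgebraic solving \cite{Chen}. The closest works in unbounded degree are \cite{ZK}, whose algorithm prompted both of our questions, and Neumann, Ouaknine and Worrell \cite{NOW}. The latter show that terminating loops with compact semialgebraic guards and continuous semialgebraic updates have polynomial ranking functions. The construction of $\rho$ in Lemma~\ref{lem:switch} follows their idea.

\paragraph*{Undecidability in dynamics.}
Blondel, Bournez, Koiran and Tsitsiklis \cite{BBKT} combined Hooper's theorem with planar encodings of Turing machines to show that stability of saturated linear systems is undecidable. Restarting a computation in order to accumulate a gain is an idea of Blondel and Tsitsiklis \cite{BT}. Replacing a maximum by a sum of high powers is familiar from Lyapunov functions for switched systems \cite{MBC}. Stability of polynomial vector fields has recently been proved undecidable \cite{Korda,SLL}. These undecidability results concern the behavior of systems that branch or are nonlinear. Theorem~\ref{thm:main} concerns a single convex relation, for which termination over the reals is decidable \cite{SLC}. To our knowledge, the use of parity to recover branching inside such a relation is new.

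\paragraph*{Derivations and polynomial automorphisms.}
Encoding Diophantine equations by Euler operators is a known device for partial differential and difference equations \cite{DL,AP}. Our derivation $D$ is modeled on the counterexample of Daigle and Freudenburg to Hilbert's fourteenth problem \cite{DF}, and Lemma~\ref{lem:seq} is a variant of the infinite sequence of invariants behind that example. We use it to turn a system of differential conditions into one equation. Maubach \cite{Maubach} studies invariants and conjugacy classes of triangular polynomial maps.

\end{document}
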